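# Bounding the Taylor Remainder in Nearly Linear Time: Tighter Enclosures in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The AutoBound algorithm of Streeter and Dillon turns a symbolic expression into a degree $k$ Taylor polynomial enclosure over a box. For an expression with $d$ inputs and size $n$ it takes on the order of $nd^k$ steps, and it has no general guarantee of tightness.

For every fixed $k$, we give a randomized algorithm that, with high probability, returns an enclosure of the same form in time $n\cdot\operatorname{polylog}(d)$. To leading order in the size of the box, its width is:

1. at most $1+\eta$ times the width obtained by AutoBound, for every expression, centered box and fixed $\eta>0$;
2. within a factor $O(d^{(k-1)/2})$ of the narrowest enclosure. For AutoBound this factor is unbounded, and it can be $\Omega(d^{k/2})$ even for sums of distinct monomials.

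The exponent $(k-1)/2$ is optimal among algorithms that see the function through $d^{o(1)}$ derivative queries. A deterministic version, without the two tightness guarantees, runs in time $O(n)$. It provides the reverse-mode diagonal bounds that Streeter and Dillon left open.

## 1 Introduction

Reverse-mode automatic differentiation finds a gradient for the price of a few function evaluations, however many inputs there are. Finding out how far a Taylor approximation can be trusted has been much more expensive.

The main theorem of Streeter and Dillon [24, Theorem 6] concerns their algorithm AutoBound. Given an expression for $f$, a box $X$ and a point $x_0\in X$, it returns a tensor of intervals $\mathcal S$ such that

$$
f(x)\in(\text{degree }k-1\text{ Taylor polynomial})+\langle \mathcal S,(x-x_0)^{\otimes k}\rangle\qquad\forall x\in X. \tag{1}
$$

AutoBound carries $d^k$ intervals for every scalar intermediate variable, so it is limited to small $d$. Its authors ask for a reverse-mode algorithm and for diagonal bounds [24, §3.4]. They also leave open the question of tightness, which they treat only for univariate polynomials [24, Theorem 2].

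We improve both the running time and the tightness. Our main result is Theorem 2, and the table summarizes the comparison.

| Method | Cost | Worst-case ratio to the narrowest enclosure, for small boxes |
|---|---|---|
| AutoBound | order $nd^k$ | unbounded; $\Omega(d^{k/2})$ for sums of distinct monomials |
| SketchBound (Theorem 2) | $n\cdot\operatorname{polylog}(d)$ | $O(d^{(k-1)/2})$ |
| Any query algorithm (Theorem 3) | $m$ derivative queries | $\Omega(d^{(k-1)/2}m^{-k/2})$ |

Listing the Taylor coefficients would already take $d^k$ steps. We therefore return the Taylor polynomial as a straight-line program of length $O(n)$. Only $d$ entries of our tensor $\mathcal S$ can have positive length, and their radii are returned explicitly.

### 1.1 Outline

Section 2 presents the deterministic algorithm DiagBound. Section 3 builds SketchBound on top of it and gives the tightness guarantees and lower bounds. Section 4 describes an application, Section 5 discusses related work, and Section 6 concludes. Longer proofs are in Appendix A.

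### 1.2 An End-to-End Example

Let $f(x)=\exp(x_1+2x_2)$, $x_0=0$ and $X=[-0.1,0.1]^2$. The argument $y$ of the exponential lies in $[-0.3,0.3]$, where $|e^y-1-y|\le 0.554\,y^2$. With $t_j=|x_j|/0.1$,

$$
|f(x)-1-x_1-2x_2|\le E(t)\triangleq 0.554\,(0.1t_1+0.2t_2)^2 .
$$

The polynomial $E$ is homogeneous and has non-negative coefficients. The AM–GM inequality therefore gives $E(t)\le\frac12\sum_j\partial_jE(1,1)\,t_j^2$. A single gradient computation, with no need to expand $E$, yields

$$
|f(x)-1-x_1-2x_2|\le 1.662\,x_1^2+3.324\,x_2^2 .
$$

This is DiagBound. Its weakness is that it discards signs. If $f(x)=x^{\mathsf T}Hx$ for a symmetric $d\times d$ Hadamard matrix $H$, it gives $|f(x)|\le d\sum_jx_j^2$, although $|f(x)|\le\sqrt d\sum_jx_j^2$ holds. SketchBound recovers the second bound up to a constant factor. It treats the first omitted Taylor term separately, using derivatives in random directions, and leaves only the later terms to DiagBound.

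## 2 Diagonal Enclosures in Linear Time

### 2.1 Background: Automatic Differentiation

We use two standard facts [4, 9]. First, Taylor mode converts an expression of size $n$ into a straight-line program of length $O(n)$ for its Taylor terms up to any fixed degree. Second, reverse mode evaluates the gradient of a straight-line program in time proportional to its length.

### 2.2 Definitions and Notation

An *expression of size $n$* is a list of $n$ scalar variables. The first $d$ are the inputs and the last is $f$. Each variable other than an input is a constant, the sum or product of two earlier variables, or $\sigma(g)$ for an atomic function $\sigma$ and an earlier variable $g$. Matrix products are counted as scalar operations. A vector-valued function can be handled one output at a time.

The trust region $X$ is a compact box with non-empty interior that contains $x_0$. Put $r_j=\max_{x\in X}|x_j-x_{0,j}|$ and $u_j=(x_j-x_{0,j})/r_j$. In these coordinates $X$ becomes a box $U\subseteq[-1,1]^d$ whose sides have length at least 1. We call $X$ *centered* if $U=[-1,1]^d$. Let $P_s(u)$ be the homogeneous Taylor term of $f$ of degree $s$, and let $R_s=f-P_0-\dots-P_s$.

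**Definition 1 (Enclosure and width).** A *degree $k$ enclosure* is a tensor $\mathcal S$ of compact intervals such that $R_{k-1}(u)\in\langle\mathcal S,u^{\otimes k}\rangle$ for all $u\in U$. Its *width* is the sum of the lengths of its entries.

This is (1) in the coordinates $u$. The width equals the largest gap on $X$ between the upper and the lower bound. We write $W^*$ for the infimum of the widths of all degree $k$ enclosures, and $W_{\rm AB}$ for the width obtained by AutoBound with its default rules.

Our algorithms find vectors $b\ge0$ such that

$$
|R_k(u)|\le\sum_{j=1}^d b_j|u_j|^{k+1}\qquad\forall u\in U. \tag{2}
$$

This is a diagonal enclosure of degree $k+1$. Since $|u_j|\le1$, it also gives a degree $k$ enclosure of width $2\sum_jb_j$: add $[-b_j,b_j]$ to the $j$th diagonal entry of the coefficient tensor of $P_k$.

**Atomic functions.** We assume that interval arithmetic gives a bounded interval $Y_g$ containing the range of each variable $g$. For each variable $\sigma(g)$, we assume that $\sigma$ is smooth near $y_0=g(x_0)$. We also assume that, for each fixed $s$, we can obtain in constant time its Taylor coefficient $\sigma_s$ at $y_0$ and a number $\gamma_s$ with

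$$
\Big|\sigma(y)-\sum_{l<s}\sigma_l(y-y_0)^l\Big|\le\gamma_s|y-y_0|^s\qquad\forall y\in Y_g. \tag{3}
$$

AutoBound uses the same kind of information for $s=k$, and we use it for $s\le k+2$. Functions such as relu are allowed if $y_0$ is not a kink.

**Conventions.** Real arithmetic, elementary functions and random samples have unit cost. Implied constants may depend on the degree. The notation $O(\epsilon^s)$ refers to $X=x_0+\epsilon Z$ as $\epsilon\to0$, and its constant may also depend on the expression, on $x_0$ and on the box $Z$. We take $Y_g$ and $\gamma_s$ to stay bounded in this limit, which is possible because values valid for one box remain valid for smaller ones.

### 2.3 The DiagBound Algorithm

Fix an integer $\ell\ge1$. For a variable $g$, let $g_{[s]}$ be its Taylor term of degree $s$, and let $g_{\ge s}=g-\sum_{l<s}g_{[l]}$. For $0\le s\le\ell$ we construct polynomials $G^g_s(t)$ and $E^g_s(t)$, homogeneous of degree $s$ and with non-negative coefficients, such that

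$$
|g_{[s]}(u)|\le G^g_s(|u|),\qquad |g_{\ge s}(u)|\le E^g_s(|u|)\qquad\forall u\in U. \tag{4}
$$

Here $|u|$ is taken entrywise. We set $G_0^g=|g(x_0)|$ and $E_0^g=\max|Y_g|$. For $s\ge1$ the rules are as follows.

| Variable | $G_s$ | $E_s$ |
|---|---|---|
| constant | $0$ | $0$ |
| $x_j$ | $r_jt_j$ if $s=1$, otherwise $0$ | same as $G_s$ |
| $g+h$ | $G^g_s+G^h_s$ | $E^g_s+E^h_s$ |
| $gh$ | $\sum_{l=0}^sG^g_lG^h_{s-l}$ | $\sum_{l=0}^{s-1}G^g_lE^h_{s-l}+E^g_sE^h_0$ |
| $\sigma(g)$ | $\sum_{l=1}^s\lvert\sigma_l\rvert G_s^{h^l}$ | $\sum_{l=1}^{s-1}\lvert\sigma_l\rvert E_s^{h^l}+\gamma_s(E_1^g)^s$ |

In the last row $h=g-y_0$, which shares the polynomials of $g$ for $s\ge1$. Its powers are handled by the product rule, with $G_0^{h^l}=0$ and $E_0^{h^l}=\max|Y_g-y_0|^l$.

The polynomials are never expanded. The rules define a straight-line program of length $O(\ell^3n)$ for $E^f_\ell(t)$. **DiagBound**$(\ell)$ differentiates this program in reverse mode and returns $c=\frac1\ell\nabla E^f_\ell(\mathbf 1)$. We write $E_\ell$ for the number $E_\ell^f(\mathbf 1)$.

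**Theorem 1.** *For fixed $\ell$, DiagBound$(\ell)$ uses $O(n)$ time and memory. Its output satisfies*

$$
|R_{\ell-1}(u)|\le\sum_jc_j|u_j|^\ell\quad\forall u\in U,\qquad\qquad \sum_jc_j=E_\ell=O(\epsilon^\ell).
$$

*Proof.* We prove (4) by induction along the expression. The bounds on $g_{[s]}$ follow from the rules for power series. The bounds on $g_{\ge s}$ are immediate for constants, inputs and sums. For products, use

$$
(gh)_{\ge s}=\sum_{l<s}g_{[l]}\,h_{\ge s-l}+g_{\ge s}\,h .
$$

For an atomic function, (3) gives $\sigma(g)=\sum_{l<s}\sigma_lh^l+\rho$ with $|\rho|\le\gamma_s|h|^s\le\gamma_sE_1^g(|u|)^s$. Hence $\rho$ has no Taylor terms of degree below $s$, and $\sigma(g)_{\ge s}=\sum_{l=1}^{s-1}\sigma_l(h^l)_{\ge s}+\rho$. This proves (4).

A monomial of degree $\ell$ satisfies $t^\alpha\le\sum_j(\alpha_j/\ell)t_j^\ell$ for $t\ge0$. Summing over the monomials of $E^f_\ell$ gives $E^f_\ell(t)\le\sum_jc_jt_j^\ell$, with equality at $t=\mathbf 1$. Finally, $E_\ell$ is a homogeneous polynomial of degree $\ell$ in the $r_j$ whose coefficients stay bounded as $\epsilon\to0$. ∎

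## 3 Tight Enclosures in Nearly Linear Time

### 3.1 Definitions and Notation

Fix $k\ge1$ and put $K=k+1$. Let $T$ be the symmetric $K$-linear form with $T(u,\dots,u)=P_K(u)$. For a multilinear form $F$, let $\|F\|_1$ be the sum of the absolute values of its entries. Let $\|F\|_\square$ be the maximum of $|F|$ when each argument ranges over $[-1,1]^d$. An unmarked norm is Euclidean or spectral.

For any $\bar u$, expanding $P_K$ gives the polarization identity

$$
2^KK!\;T(y_1,\dots,y_K)=\sum_{s\in\{\pm1\}^K}s_1\cdots s_K\,P_K\Big(\bar u+\sum_as_ay_a\Big).
$$

A *derivative query* maps $(y_2,\dots,y_K)$ to the vector $T(\cdot,y_2,\dots,y_K)$. By polarization and §2.1, a query costs $O(n)$ operations. Taking $\bar u$ to be the midpoint of $U$ and $\|y_a\|_\infty\le1/(2K)$ also shows that

$$
\|T\|_\square\le\frac{(2K)^K}{K!}\sup_U|P_K|\le(2e)^K\sup_U|P_K|. \tag{5}
$$

The following observation gives us a benchmark.

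**Proposition 1.** $W^*\ge\sup_U|R_k|$.

*Proof.* Let $\mathcal S$ be an enclosure and let $u\in U$. The interval $\langle\mathcal S,u^{\otimes k}\rangle$ contains $R_{k-1}(tu)/t^k$ for $0<t\le1$. It therefore contains both $R_{k-1}(u)$ and the limit $P_k(u)$, and these differ by $R_k(u)$. ∎

We now give two ways to bound $|P_K(u)|$ by a sum $\sum_jb_j|u_j|^K$.

### 3.2 Matching AutoBound

The first way is designed to meet a lower bound on the width of AutoBound.

**Proposition 2.** *For every expression and centered $X$, we have $W_{\rm AB}\ge2\|T\|_1-O(\epsilon^{k+2})$.*

Let $T_j$ be the slice of $T$ with first index $j$. By AM–GM and symmetry,

$$
|P_K(u)|\le\sum_j\|T_j\|_1|u_j|^K,\qquad\qquad\sum_j\|T_j\|_1=\|T\|_1. \tag{6}
$$

Computing these coefficients entry by entry takes $d^k$ queries, but they can be estimated by sketching. The next lemma is a form of a known result [6, 16].

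**Lemma 1.** *Fix $q\ge0$ and let $\eta,\delta\in(0,\frac12]$. For a $q$-linear form $F$ on $\mathbb R^d$, one can estimate $\|F\|_1$ within a factor $1\pm\eta$, with probability at least $1-\delta$, from $(\eta^{-1}\log(2d/\delta))^{O(1)}$ values of $F$. The random arguments at which $F$ is evaluated do not depend on $F$.*

One derivative query evaluates all $d$ slices at the same arguments, so they can all be estimated together.

### 3.3 Exploiting Cancellation

The second way takes signs into account. For matrices we use the following subroutine, which is assembled from standard techniques [2, 15, 28].

**Lemma 2.** *Let $A$ be a symmetric $d\times d$ matrix. With $\log^{O(1)}(2d/\delta)$ matrix-vector products, and $O(d)$ further operations per product, one can find a diagonal matrix $D$ such that, with probability at least $1-\delta$,*

$$
-D\preceq A\preceq D\qquad\text{and}\qquad\operatorname{tr}D\le3\|A\|_\square .
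$$

For higher degrees put $q=K-2$. Following Khot and Naor [13], we fix all but two arguments of $T$ at random. Let $w=(w_1,\dots,w_q)$ consist of independent uniform vectors in $\{\pm1\}^d$, and let $H(w)=T(\cdot,\cdot,w_1,\dots,w_q)$. Lemma 2 gives a diagonal matrix $D$ that dominates $H(w)$.

The expectation $\mathbb ED$ would give the bound we want. However, a coordinate of $D$ may get most of its mean from rare values of $w$, and a small sample would miss them. Our key lemma shows that a small sample is enough anyway, for all vectors simultaneously.

**Lemma 3 (Averaging).** *Fix $q\ge0$. Let $H(w)$ be a symmetric $d\times d$ matrix that is linear in each of $w_1,\dots,w_q$. Let $D$ be any random diagonal matrix, defined jointly with $w$, such that $-D\preceq H(w)\preceq D$. Let $Q$ be twice the average of*

$$
m\ge C_q\log^{5q}(2d)\,\log(2d/\delta)
$$

*independent copies of $D$, where $C_q$ is a sufficiently large constant. With probability at least $1-\delta$,*

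$$
\mathbb E_w\,|x^{\mathsf T}H(w)x|\le2\,x^{\mathsf T}Qx\qquad\forall x\in\mathbb R^d. \tag{7}
$$

The proof discards the unusually large coordinates of $D$ twice. The first truncation shows that $Q^{-1/2}H(w)Q^{-1/2}$ has polylogarithmic norm. That estimate makes the error of a second, milder truncation harmless, so no logarithm remains in (7).

Combining Lemma 3 with Khintchine's inequality gives our second bound.

**Proposition 3.** *With $\log^{O(1)}(2d/\delta)$ derivative queries, and $O(d)$ further operations per query, one can find $b'\ge0$ such that, with probability at least $1-\delta$,*

$$
|P_K(u)|\le\sum_jb'_j|u_j|^K\quad\forall u\in\mathbb R^d,\qquad\qquad\sum_jb'_j\le6\cdot2^Kd^{K/2-1}\|T\|_\square .
$$

### 3.4 Pseudocode and Analysis

**Algorithm SketchBound.** The input is an expression, $x_0$, $X$, a degree $k$, and parameters $\eta,\delta\in(0,\frac12]$.

1. Set $c\leftarrow$ DiagBound$(k+2)$.
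2. Compute $b'$ by Proposition 3, with failure probability $\delta/2$.
3. Estimate each $\|T_j\|_1$ by Lemma 1, with accuracy $\eta/3$ and failure probability $\delta/(2d)$. Divide the estimates by $1-\eta/3$ to obtain $b''$.
4. Let $b$ be whichever of $b'+c$ and $b''+c$ has the smaller sum.
5. Return $b$ and a program for $P_0,\dots,P_k$.

**Theorem 2 (Main theorem).** *For every fixed $k\ge1$, SketchBound runs in time $n\cdot(\eta^{-1}\log(2d/\delta))^{O(1)}$. With probability at least $1-\delta$, its output satisfies (2) and so defines a degree $k$ enclosure, whose width $W=2\sum_jb_j$ obeys both of the following bounds.*

*(a) With $C=13(4e)^{k+1}$,*

$$
W\le C\,d^{(k-1)/2}\Big(\sup_U|R_k|+E_{k+2}\Big)\le C\,d^{(k-1)/2}\,W^*+O(\epsilon^{k+2}).
$$

*(b) $W\le2(1+\eta)\|T\|_1+2E_{k+2}$. In particular, if $X$ is centered,*

$$
W\le(1+\eta)\,W_{\rm AB}+O(\epsilon^{k+2}).
$$

*Proof.* The running time follows because each query costs $O(n)$ and $d\le n$. With probability at least $1-\delta$, steps 2 and 3 both succeed. In that case $\|T_j\|_1\le b''_j\le(1+\eta)\|T_j\|_1$ for all $j$. By Proposition 3 and (6), both $b'$ and $b''$ then give valid bounds on $|P_K|$.

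We have $R_k=P_K+R_{k+1}$, and Theorem 1 gives

$$
|R_{k+1}(u)|\le\sum_jc_j|u_j|^{k+2}\le\sum_jc_j|u_j|^{k+1}\qquad\forall u\in U .
$$

This proves (2). It also shows that $\sup_U|P_K|\le\sup_U|R_k|+E_{k+2}$. Proposition 3 and (5) now give

$$
W\le12(4e)^Kd^{K/2-1}\Big(\sup_U|R_k|+E_{k+2}\Big)+2E_{k+2},
$$

and (a) follows from Proposition 1. Part (b) follows from (6) and Proposition 2. ∎

If the $(k+1)$st derivative of $f$ at $x_0$ is non-zero, Proposition 1 shows that $W^*$ and $W_{\rm AB}$ are at least a constant times $\epsilon^{k+1}$. The additive terms are then of lower order. For $k=1$, part (a) gives an absolute constant factor in every dimension.

### 3.5 Tightness of the Guarantees

AutoBound satisfies no bound like Theorem 2(a).

**Proposition 4.** *Let $x_0=0$ and $X=[-\epsilon,\epsilon]^d$.*

*(a) Already for $d=1$, the ratio $W_{\rm AB}/W^*$ can be arbitrarily large for all $\epsilon$, with $T\ne0$.*

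*(b) For every $d\ge K$, there is a sum of distinct monomials of degree $K$ with coefficients $\pm1$ such that $\liminf_{\epsilon\to0}W_{\rm AB}/W^*=\Omega(d^{k/2})$.*

On the second family and for small boxes, SketchBound is therefore narrower than AutoBound by a factor $\Omega(\sqrt d)$.

Next, no cleverer use of $d^{o(1)}$ derivative queries can lower the exponent.

**Theorem 3.** *Let $x_0=0$, $X=[-1,1]^d$ and $f(u)=T(u,\dots,u)$. Suppose an algorithm sees $T$ only through $m\ge1$ adaptive derivative queries. Suppose that for every $T$, with probability at least $0.9$, it returns a degree $k$ enclosure of width at most $\rho W^*$. Then*

$$
\rho=\Omega\big(d^{(k-1)/2}\,m^{-k/2}\big).
$$

Finally, some additive term is needed even if the algorithm may inspect the expression.

**Proposition 5.** *Fix $k\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, on every input and with probability at least $2/3$, a degree $k$ enclosure of width at most $2^nW^*$. This holds for expressions built from rational constants, sums and products.*

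### 3.6 Limitations

SketchBound's enclosure can be invalid with probability $\delta$, whereas those of DiagBound and AutoBound are always valid. We compare widths, and do not claim that our enclosure lies inside AutoBound's at every point. The term $E_{k+2}$ is computed by the algorithm, but it depends on the expression and can dominate for large boxes. The constants and the powers of the logarithm are large, and we report no experiments.

## 4 Application: Majorization-Minimization

Take $k=1$ and write $P_1(u)=\sum_jg_ju_j$. By (2), the function $f(x_0)+\sum_j(g_ju_j+b_ju_j^2)$ is an upper bound for $f$ on $U$ that is exact at $x_0$. It can be minimized one coordinate at a time.

With $b$ from DiagBound$(2)$, this gives a step in all $d$ variables that never increases $f$, at a constant multiple of the cost of a gradient. The optimizers of [23] work in a low-dimensional subspace because of the cost of AutoBound. With $b$ from SketchBound, the majorizer exceeds $f$ by at most an absolute constant times $\sup_U|R_1|+E_3$.

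## 5 Related Work

The closest work is [24], from which we take the problem and the use of enclosures for atomic functions. In one dimension, Streeter and Dillon [25, Corollary 2] obtain the sharp enclosure on small intervals by verifying that $f^{(k)}$ is monotone. Our contribution concerns many variables.

Taylor models [17] propagate explicit polynomials. Their order of convergence is known [5], but that analysis does not compare its constants with the best possible ones. Second-order bounds are available from Mönnigmann's eigenvalue arithmetic [19], and for neural networks from backward propagation of majorizers [27] and from Hessian Lipschitz estimates [8]. McGaffin and Fessler [18] design structured majorizers for a given matrix. DiagBound combines the classical method of majorants with the AM–GM separation of monomials used by Lange and Zhou [14].

We claim no novelty for Lemmas 1 and 2, and prove them so that the exact forms used here can be checked. Sketches for the $\ell_1$ norm of a tensor are due to Braverman and Ostrovsky [6] and to Li, Woodruff and Yasuda [16]. Our proof uses Andoni's exponential scaling [1]. Tropp [28] computes Grothendieck factorizations by first-order methods. Estimating the diagonal of a matrix function by random projection is standard in semidefinite programming [2, 15].

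Random restriction followed by Grothendieck's inequality is due to Khot and Naor [13], and was developed further in [11, 12]. Those algorithms approximate the maximum of an explicitly given form, with the same power of $d$ as Proposition 3 up to logarithms. An enclosure needs a pointwise inequality. A bound on the maximum, used alone, loses a further factor $d$ when converted to diagonal form. Lemma 3 avoids this loss with polylogarithmically many restrictions.

Theorem 3 uses the spiked tensor model [20] and Gaussian conditioning on adaptive queries, as in [22]. Query lower bounds for order-three tensor PCA appear in [29].

## 6 Summary and Conclusions

For every fixed degree, enclosures of the form produced by AutoBound can be computed in time nearly linear in the size of the expression. To leading order, the faster algorithm loses at most a factor $1+\eta$ against AutoBound on centered boxes. Its worst-case ratio to the narrowest enclosure has the best exponent attainable from few derivative queries. It remains open whether a nearly linear time algorithm that inspects the expression can attain a smaller exponent for $k\ge2$.

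## Appendix A: Proofs

### A.1 Results Used Without Proof

**(F1) Grothendieck's inequality** [21]. If $a_j$ and $a'_l$ are Euclidean vectors of length at most 1, then $\sum_{j,l}A_{jl}\langle a_j,a'_l\rangle\le1.79\|A\|_\square$.

**(F2) Khintchine's inequality** [26]. For $a\in\mathbb R^d$ and a uniform sign vector $w$, we have $\|a\|\le\sqrt2\,\mathbb E|\langle a,w\rangle|$.

**(F3) Bonami's inequality** [7, §3.2]. A real polynomial $x$ of degree at most $q$ in independent uniform signs satisfies $\mathbb Ex^4\le9^q(\mathbb Ex^2)^2$.

**(F4) Iterated noncommutative Khintchine inequality.** Let

$$
A(w)_{jl}=\sum_{i\in[d]^q}A_{j,l,i}\prod_{a=1}^q w_{a,i_a},\qquad j,l\in[d].
$$

For $J\subseteq[q]$, let $A_J$ be the matrix with entries $A_{j,l,i}$, rows indexed by $(j,i_J)$ and columns indexed by $(l,i_{J^c})$. Then

$$
(\mathbb E\|A(w)\|^4)^{1/4}\le\Lambda\max_J\|A_J\|,
$$

where $\Lambda\ge1$ depends only on $q$ and $d$, and $\Lambda=O(\log^{q/2}(2d))$. For the first moment this is [3, Theorem 2.4], which goes back to [10]. The fourth moment follows because the $L_4$ and $L_1$ norms of a vector-valued Rademacher chaos of fixed degree are equivalent [7, §3.2].

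### A.2 Proof of Proposition 2

We use the coordinates $z=x-x_0$. For each variable $g$, AutoBound holds coefficients of degree below $k$, which are real tensors independent of $X$, and a tensor interval $\mathcal S_g$ of degree $k$. We claim that there is a smooth tensor-valued function $\Phi_g$, defined near 0 and independent of $X$, such that for all small $\epsilon$,

$$
g_{\ge k}=\langle\Phi_g(z),z^{\otimes k}\rangle\quad\text{and}\quad\Phi_g(z)\in\mathcal S_g\qquad\forall z\in X-x_0. \tag{8}
$$

For inputs and constants, $\Phi_g$ is constant. For a sum, we add the two functions.

For a product or an atomic function, AutoBound multiplies or composes the interval polynomials of the operands. It then factors $z^{\otimes k}$ out of the terms of degree at least $k$. The new tensor interval contains every value taken by the cofactor as $z$ ranges over $X-x_0$ and the interval coefficients range over their intervals.

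In that cofactor, replace the tensor interval of each operand $h$ by $\Phi_h(z)$. For a variable $\sigma(h)$, also replace the interval in the enclosure of $\sigma$ by

$$
\frac{\sigma(y)-\sum_{l<k}\sigma_l(y-y_0)^l}{(y-y_0)^k},\qquad y=h(x_0+z).
$$

This quotient extends smoothly to $y=y_0$, with value $\sigma_k$, and it lies in the interval it replaces. (If the trust region of $h$ is a single point, we use the convention that this interval contains $\sigma_k$.) After these substitutions the expansion is an exact identity, and the cofactor is a smooth function satisfying (8). This proves the claim.

Write $\Phi=\Phi_f$, and put $r^i=r_{i_1}\cdots r_{i_k}$ for $i\in[d]^k$. Since $X$ is centered, (8) shows that entry $i$ of $\mathcal S_f$ has length at least $2\sum_j|\partial_j\Phi_i(0)|r_j-O(\epsilon^2)$. Hence

$$
W_{\rm AB}\ge2\sum_{i,j}|\partial_j\Phi_i(0)|\,r^ir_j-O(\epsilon^{k+2}).
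$$

By (8), $T$ is the symmetrization of the tensor with entries $\partial_j\Phi_i(0)r^ir_j$. Symmetrization does not increase $\|\cdot\|_1$, which completes the proof. ∎

### A.3 Proof of Lemma 1

We use induction on $q$, the case $q=0$ being trivial. Let $\gamma$ be a small constant multiple of $\eta$, and put

$$
\theta=\gamma^3/8,\qquad B=\big\lceil\gamma^{-1}\max\{\theta^{-2},\,2(1+\ln d)\}\big\rceil .
$$

Give each index $l\in[d]$ an independent standard exponential variable $\xi_l$ and an independent uniform bucket in $[B]$. For each bucket $b$, let $y_b$ have entries $1/\xi_l$ in that bucket and zeros elsewhere. By induction, estimate each $\|F(y_b,\cdot)\|_1$ with accuracy $\gamma$ and failure probability $\gamma/B$. One *trial* returns the largest of these estimates.

The trial returns 0 if $F=0$, and its output scales with $F$, so assume $\|F\|_1=1$. Let $a_l=\|F_l\|_1$ be the norm of the $l$th slice, and put $X_l=a_l/\xi_l$. Then

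$$
\Pr(X_l>t)\le a_l/t,\qquad\qquad\Pr\big(\max_lX_l\le t\big)=e^{-1/t}.
$$

Call $l$ *large* if $X_l>\theta$, and *small* otherwise. The probability that two large indices share a bucket is at most $1/(\theta^2B)\le\gamma$. Integrating the tail bound gives

$$
\sum_l\mathbb E[X_l;\,X_l\le\theta]\le\sum_la_l\Big(1+\ln\frac1{a_l}\Big)\le1+\ln d,\qquad\sum_l\mathbb E[X_l^2;\,X_l\le\theta]\le2\theta .
$$

So the sum of $X_l$ over the small indices in a given bucket has mean at most $\gamma/2$ and variance at most $2\theta/B$. By Chebyshev's inequality and a union bound, all these sums are at most $\gamma$, except with probability $8\theta/\gamma^2=\gamma$.

Outside these two bad events, the triangle inequality shows that each $\|F(y_b,\cdot)\|_1$ is within $\gamma$ of the largest $X_l$ in its bucket. With probability at least $1-3\gamma$, the trial thus returns $(1\pm\gamma)(\max_lX_l\pm\gamma)$.

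The variable $\max_lX_l$ has median $1/\ln2$, and its density is positive and continuous there. By Hoeffding's inequality, $\ln2$ times the median of $O(\gamma^{-2}\log(2/\delta))$ trials is $1\pm O(\gamma)$ with probability at least $1-\delta$. Each of the $q$ levels multiplies the number of evaluations by a polynomial in $\eta^{-1}\log(2d/\delta)$. ∎

### A.4 Proof of Lemma 2

One product with a Gaussian vector detects whether $A=0$, so assume $A\ne0$. Put $p=\lceil4\ln(2d)\rceil$, $\kappa=1/300$ and $L=2p+1$. For $y\in\mathbb R^d$ define

$$
\pi_j=\frac{e^{y_j}}{\sum_le^{y_l}},\quad\Pi=\operatorname{diag}\pi,\quad B=\Pi^{-1/2}A\Pi^{-1/2},\quad N=(\operatorname{tr}B^{2p})^{1/(2p)},\quad\rho_j=\frac{(B^{2p})_{jj}}{N^{2p}}.
$$

*The potential.* Let

$$
\varphi(y)=\ln N=\ln\sum_je^{y_j}+\frac1{2p}\ln\operatorname{tr}\big[(e^{-\operatorname{diag}y}A)^{2p}\big].
$$

Differentiating gives $\nabla\varphi=\pi-\rho$. We claim that the second derivative in a direction $h$ with $\|h\|_\infty\le1$ is at most $L$. The first term contributes the variance of $h$ under $\pi$, which is at most 1.

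For the second term, put $\psi(t)=\operatorname{tr}[(e^{-t\operatorname{diag}h}B)^{2p}]$. Then $\psi''(0)$ is a sum of $(2p)^2$ traces, each of a product of $2p$ copies of $B$ and two copies of $\operatorname{diag}h$. Hölder's inequality for Schatten norms bounds each trace by $\psi(0)$. So the second term contributes at most $\psi''(0)/(2p\,\psi(0))\le2p$, which proves the claim.

We also have $\varphi(y)\ge\ln\|B\|\ge\ln\|A\|$ for all $y$, and $\varphi(0)\le\ln(d^2\|A\|)$.

*The iteration.* Start at $y=0$. In each round, let $s_j$ be the average of $(B^pg)_j^2$ over $O(\log(2d/\delta))$ fresh standard Gaussian vectors $g$. By the chi-square tail bound, with probability at least $1-\delta$ we have $s_j=(1\pm\kappa)(B^{2p})_{jj}$ for all $j$ in each of the first $O(\log^2(2d))$ rounds. Assume this holds. Then $\hat\rho=s/\sum_js_j$ satisfies $\|\hat\rho-\rho\|_1\le3\kappa$.

If $\|\pi-\hat\rho\|_1>6\kappa$, replace $y$ by $y-(3\kappa/L)h$, where $h=\operatorname{sign}(\pi-\hat\rho)$. Since $\langle\nabla\varphi,h\rangle\ge3\kappa$, the potential falls by at least $9\kappa^2/(2L)$. This can happen at most $4L\ln d/(9\kappa^2)$ times, and we abort if that number is exceeded.

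Otherwise, return $D=1.01\,(\sum_js_j)^{1/(2p)}\,\Pi$. Then $N\Pi\preceq D$ and $\operatorname{tr}D\le1.02N$. Since $\|B\|\le N$, we have $-D\preceq A\preceq D$.

*The trace.* At termination $\|\pi-\rho\|_1\le9\kappa$. Let $|B|=(B^2)^{1/2}$, $V=|B|^p/N^p$ and $V'=\operatorname{sign}(B)V$. Row $j$ of each of $V$ and $V'$ has length $\sqrt{\rho_j}$, so both have Frobenius norm 1. By the power mean inequality,

$$
\operatorname{tr}(V^{\mathsf T}BV')=\frac{\operatorname{tr}|B|^{2p+1}}{N^{2p}}\ge d^{-1/(2p)}N\ge\tfrac78N .
$$

Whenever $\rho_j>\pi_j$, shorten row $j$ of both matrices to length $\sqrt{\pi_j}$. The squared Frobenius norm of each change is

$$
\sum_j(\sqrt{\rho_j}-\sqrt{\pi_j})_+^2\le\sum_j(\rho_j-\pi_j)_+\le\tfrac92\kappa<\tfrac1{64}.
$$

The trace therefore remains at least $\frac78N-\frac28N$. After multiplication by $\Pi^{-1/2}$, the shortened matrices have rows of length at most 1. By (F1), $\frac58N\le1.79\|A\|_\square$, and so $\operatorname{tr}D\le3\|A\|_\square$. ∎

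### A.5 Proof of Lemma 3

If $q=0$, every copy of $D$ dominates the constant matrix $H$ and the claim is immediate. Let $q\ge1$. With $\Lambda$ from (F4), put

$$
\alpha=\tfrac12(4\cdot3^q\Lambda)^{-4},\qquad\beta=\Big(\frac{\alpha}{4\Lambda}\Big)^2 .
$$

Then $\beta\le\alpha$ and $1/\beta=O(\log^{5q}(2d))$. We may therefore assume $m\ge8\beta^{-1}\ln(d/\delta)$.

**Step 1: what the sample provides.** The diagonal entries $D_j$ are non-negative. Choose $t_j$ with $\Pr(D_j>t_j)\le\beta\le\Pr(D_j\ge t_j)$. The variable $\min(D_j,t_j)$ lies in $[0,t_j]$ and has mean at least $\beta t_j$. By the Chernoff bound, its sample average is below half its mean with probability at most $e^{-m\beta/8}\le\delta/d$. So with probability at least $1-\delta$,

$$
\mathbb E[D_j;\,D_j\le t_j]\le Q_j\qquad\text{for all }j. \tag{9}
$$

Fix any $Q$ satisfying (9). We show that it satisfies (7). We may assume $Q\succ0$, because we can add $\zeta I$ and let $\zeta\to0$ at the end.

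From now on, expectations refer to a fresh pair $(w,D)$. Put

$$
A=Q^{-1/2}H(w)Q^{-1/2},\qquad\Delta=Q^{-1}D,\qquad\mu=(\mathbb E\|A\|^4)^{1/4}.
$$

Then $-\Delta\preceq A\preceq\Delta$. The number $\mu$ is finite because $w$ takes finitely many values.

**Step 2: $\mu\le2\Lambda/\alpha$.** Choose $J$ maximizing $\|A_J\|$, and unit vectors $\xi,\xi'$ with $\xi^{\mathsf T}A_J\xi'=\|A_J\|$. Define random vectors $x,y\in\mathbb R^d$ by

$$
x_j=\sum_{i_J}\xi_{j,i_J}\prod_{a\in J}w_{a,i_a},\qquad y_l=\sum_{i_{J^c}}\xi'_{l,i_{J^c}}\prod_{a\notin J}w_{a,i_a}.
$$

Distinct products of signs are orthonormal. Together with (F4), this gives

$$
\mathbb E\|x\|^2=\mathbb E\|y\|^2=1,\qquad\mathbb E\,x^{\mathsf T}Ay=\|A_J\|\ge\mu/\Lambda .
$$

By (F3) and Minkowski's inequality, $(\mathbb E\|x\|^4)^{1/2}\le\sum_j(\mathbb Ex_j^4)^{1/2}\le3^q$. The same holds for $y$.

Let $S=\{j:\Delta_j>1/\alpha\}$. By (9) and Markov's inequality, $\Pr(j\in S)\le\beta+\alpha\le2\alpha$ for each $j$. Write $x=x'+x''$, where $x''$ is the restriction of $x$ to $S$, and split $y$ in the same way. By Cauchy–Schwarz,

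$$
\mathbb E\|x''\|^2\le\sum_j(\mathbb Ex_j^4)^{1/2}\Pr(j\in S)^{1/2}\le3^q\sqrt{2\alpha},
$$

and likewise for $y''$. Now expand

$$
x^{\mathsf T}Ay=x'^{\mathsf T}Ay'+x''^{\mathsf T}Ay+x'^{\mathsf T}Ay''.
$$

The principal submatrix of $A$ outside $S$ has norm at most $1/\alpha$, so the first term has expectation at most $1/\alpha$. By Hölder's inequality with exponents $2,4,4$, each of the other two has expectation at most

$$
3^{q/2}(2\alpha)^{1/4}\cdot\mu\cdot3^{q/2}=\frac{\mu}{4\Lambda}.
$$

Hence $\mu/\Lambda\le1/\alpha+\mu/(2\Lambda)$, which gives $\mu\le2\Lambda/\alpha$.

**Step 3: removing the logarithms.** Now let $x$ be any fixed unit vector. Write $x=x'+x''$, where $x''$ is the restriction of $x$ to the random set $\{j:D_j>t_j\}$. Then $\mathbb E\|x''\|^2\le\beta$, and

$$
|x^{\mathsf T}Ax|=|x'^{\mathsf T}Ax'+x''^{\mathsf T}A(x+x')|\le x'^{\mathsf T}\Delta x'+2\|x''\|\,\|A\| .
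$$

By (9), the first term has expectation at most 1. By Step 2, the second has expectation at most $2\sqrt\beta\,\mu\le1$. Thus $\mathbb E|x^{\mathsf T}Ax|\le2\|x\|^2$ for every $x$. Replacing $x$ by $Q^{1/2}x$ gives (7). ∎

### A.6 Proof of Proposition 3

Let $m$ be the sample size in Lemma 3 for failure probability $\delta/2$. Draw $m$ independent copies of $w$, and apply Lemma 2 to each $H(w)$ with failure probability $\delta/(2m)$. A product with $H(w)$ is one derivative query. Let $Q$ be twice the average of the resulting matrices, let $\tau=\operatorname{tr}Q$, and return

$$
b'_j=2^{K-1}d^{K/2-1}\,(Q_j+\tau/d).
$$

For the analysis, replace the output of any failed call by a matrix, depending only on $w$, that satisfies the conclusions of Lemma 2. Lemma 3 applies to the modified outputs, and they all agree with the real ones with probability at least $1-\delta/2$. Also $\|H(w)\|_\square\le\|T\|_\square$. So with probability at least $1-\delta$, inequality (7) holds and $\tau\le6\|T\|_\square$. The bound on $\sum_jb'_j=2^Kd^{K/2-1}\tau$ follows.

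By (F2), $|\langle a,u\rangle|\le\sqrt2\,\|u\|\,\mathbb E|\langle a,w_1\rangle|$ for every vector $a$. Apply this to each of the last $q$ arguments of $T$ in turn, and then use (7):

$$
|P_K(u)|\le(\sqrt2\,\|u\|)^q\,\mathbb E|u^{\mathsf T}H(w)u|\le2^{q/2+1}\|u\|^q\,u^{\mathsf T}Qu .
$$

If $\tau=0$ we are done. Otherwise $\nu_j=\frac12(Q_j/\tau+1/d)$ is a probability vector. With $M=\sum_j\nu_ju_j^2$, we have $\|u\|^2\le2dM$ and $u^{\mathsf T}Qu\le2\tau M$. By Jensen's inequality,

$$
|P_K(u)|\le2^Kd^{K/2-1}\tau M^{K/2}\le2^Kd^{K/2-1}\tau\sum_j\nu_j|u_j|^K=\sum_jb'_j|u_j|^K.\qquad∎
$$

### A.7 Proofs of Proposition 4 and Theorem 3

Both proofs use the following estimate.

**Lemma 4.** *Let $G$ be a tensor of order $K$ with independent entries, each of which is zero, a uniform sign or a standard Gaussian. Let $f(u)=\langle G,u^{\otimes K}\rangle$ on $[-1,1]^d$, with $x_0=0$. With probability at least $0.9$, we have $W^*=O(d^{(K+1)/2})$.*

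*Proof.* The unit sphere has a $1/(2K)$-net with at most $(1+4K)^d$ points. The maximum of $|\langle G,y_1\otimes\dots\otimes y_K\rangle|$ over unit vectors is at most twice its maximum over points of the net. Each such value exceeds $t$ with probability at most $2e^{-t^2/2}$. By a union bound, with probability at least $0.9$ we have, for all $u$,

$$
|f(u)|\le O(\sqrt d)\,\|u\|^K\le O(d^{(K-1)/2})\sum_j|u_j|^K .
$$

This is an inequality of the form (2), and the resulting enclosure has the stated width. ∎

*Proof of Proposition 4.* For (a), let $g=x^{k+1}$ and $f=g+(\gamma-1)g$ with $0<\gamma<1$. In the coordinate $x$, any valid interval for $g$ contains $[-\epsilon,\epsilon]$. AutoBound's interval for $f$ therefore contains $(2-\gamma)[-\epsilon,\epsilon]$, while $\gamma[-\epsilon,\epsilon]$ is valid. The ratio $(2-\gamma)/\gamma$ is unbounded as $\gamma\to0$.

For (b), let $f=\sum_{|S|=K}\pm\prod_{j\in S}x_j$, with signs for which the conclusion of Lemma 4 holds. By homogeneity, $W^*=O(d^{(K+1)/2})\,\epsilon^K$. On the other hand, $\|T\|_1=\binom dK\epsilon^K$. Proposition 2 completes the proof. ∎

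*Proof of Theorem 3.* Let $G$ have independent standard Gaussian entries, and put $\lambda^{-2}=25Kd\,(2k^2m)^k$. Let $T$ be the symmetrization of a tensor $M$. Under $\mathbb P_0$ we take $M=G$. Under $\mathbb P_v$, for $v\in\{\pm1\}^d$, we take $M=G+\lambda v^{\otimes K}$.

Let $V_t$ be the span of the vectors used in the first $t$ queries, so that $\dim V_t\le kt$. The first $t$ answers are determined by the orthogonal projection of $M$ onto

$$
L_t=\sum_{a=1}^KV_t^{\otimes(a-1)}\otimes\mathbb R^d\otimes V_t^{\otimes(K-a)} .
$$

Let the *transcript* consist of the algorithm's coins and these projections. Given the transcript up to step $t-1$, the component of $M$ in $L_t\cap L_{t-1}^\perp$ is Gaussian with identity covariance. Its mean is zero under $\mathbb P_0$, and is the projection of $\lambda v^{\otimes K}$ under $\mathbb P_v$.

Put $s=\|\operatorname{proj}_{V_m}v\|^2$. The chain rule for relative entropy, applied to the transcript, gives

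$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_v)=\frac{\lambda^2}2\,\mathbb E_0\big[s^K+Ks^{K-1}(d-s)\big]\le\frac{\lambda^2Kd}2\,\mathbb E_0\,s^k .
$$

Now average over uniform $v$. Under $\mathbb P_0$, the space $V_m$ does not depend on $v$. Every unit vector $y$ satisfies $\mathbb E\langle y,v\rangle^{2k}\le(2k)^k$. Minkowski's inequality, applied over an orthonormal basis of $V_m$, shows that the average of $s^k$ is at most $(2k^2m)^k$. Hence some $v$ has $\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le1/50$. By Pinsker's inequality, the two laws of the transcript are within $0.1$ in total variation.

Under $\mathbb P_v$, we have $f(v)\ge\lambda d^K$ with probability $1/2$. By Proposition 1, the returned width is at least $\lambda d^K$ with probability at least $0.4$. Under $\mathbb P_0$, the same event has probability at least $0.3$.

By Lemma 4, under $\mathbb P_0$ the returned width is $O(\rho\,d^{(K+1)/2})$ with probability at least $0.8$. These two events intersect, so

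$$
\rho=\Omega\big(\lambda d^{(K-1)/2}\big)=\Omega\big(d^{(k-1)/2}m^{-k/2}\big).\qquad∎
$$

### A.8 Proof of Proposition 5

It is NP-complete to decide whether a graph with $M$ edges and no isolated vertices has a cut of size at least $t$. A cut of size $\lceil M/2\rceil$ always exists, so we may assume $M/2+1\le t\le M$. Let $N$ be the power of two in $[M^3,2M^3)$. On $[-1,1]^d$, with $x_0=0$, define

$$
g(u)=\sum_{\{i,j\}\text{ an edge}}\frac{1-u_iu_j}2,\qquad f=\Big(\frac{g}{t-1/2}\Big)^N .
$$

Repeated squaring gives an expression of size $n=O(M)$. At any point of the cube where $g\le t-1$, the function $f$ and its partial derivatives of order at most $k$ are bounded in absolute value by

$$
M^{O(1)}\Big(1-\frac1{2M}\Big)^{N-k}=e^{-\Omega(M^2)} .
$$

The origin is such a point, because $g(0)=M/2$.

If there is no cut of size at least $t$, then $g\le t-1$ on the whole cube, since $g$ is affine in each variable. The Lagrange form of the remainder gives $W^*=e^{-\Omega(M^2)}$.

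If there is such a cut, then $f\ge1$ at some vertex of the cube, while $|P_0+\dots+P_k|=e^{-\Omega(M^2)}$ throughout the cube. Proposition 1 gives $W^*\ge1/2$ for large $M$.

An enclosure of width at most $2^nW^*$ therefore distinguishes the two cases for all large $M$. ∎
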